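\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}

\title{\bf Sparse classification under arbitrary designs: a sharp oracle inequality in polynomial time for randomly placed coefficients and fixed accuracy}
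\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary classification with $d$ features, taking as benchmark an $s$-sparse linear classifier with $s\le\sqrt d$. The law of the features, the label noise and the values of the coefficients are arbitrary and unknown. The one modelling assumption is that the coefficients sit at uniformly random positions, drawn independently of their values and of the design. For each fixed $\eps>0$ we give a polynomial-time procedure, based on exponential weights and the hinge loss, that uses $s^{\tilde O(1/\eps^2)}\log d$ observations. On average over the positions, its expected misclassification error exceeds that of the benchmark by at most $\eps$. No margin, moment or restricted eigenvalue condition is needed. The running time is $d^{\tilde O(1/\eps^2)}$, and a statistical query lower bound matches this exponent up to logarithmic factors. For noiseless labels the exponent in the sample size drops to $O(\log^3(1/\eps))$, and so does the exponent in the running time when the features are binary. The main new tool is a structural theorem: every halfspace in $\R^s$ is $\eps$-close to one with $\tilde O(\eps^{-2})\log s$ distinct coefficients, simultaneously under all i.i.d.\ laws.
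\end{abstract}

\section{Introduction}

Sparse linear classifiers are a standard tool when the number of features $d$ is much larger than the sample size $n$. If computation is free, they need no assumption on the design. The class of $s$-sparse halfspaces has VC dimension of order $s\log(ed/s)$ \cite{AG}, so empirical risk minimization has excess error $O(\sqrt{s\log(ed/s)/n})$ under every distribution. The difficulty is the search over $\binom ds$ supports.

Exponential weighting offers an alternative to this search \cite{JT,DT}. Mai \cite{Mai} combined it with the hinge loss and a heavy-tailed prior, and obtained prediction bounds that are free of restricted eigenvalue conditions. These bounds leave three things open. They have a leading constant larger than one, and that paper asks for sharp oracle inequalities. They assume bounded features and coefficients, and a benchmark whose hinge risk is comparable to its misclassification rate. Finally, the estimator is computed by a Langevin algorithm, for which no bound on the running time is given. This raises the question of whether one procedure can be sharp, free of conditions on the design, and provably efficient.

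Existing efficient methods restrict the design. Winnow \cite{Lit} and the $\ell_1$-constrained support vector machine need a margin, which can be as small as $s^{-\Omega(s)}$ for binary features \cite{Has} and arbitrarily small for real ones. Other guarantees assume a nearly uniform law on the cube \cite{LS} or an isotropic log-concave law \cite{ZSA,SZ}. Learning sparse halfspaces under all distributions from ${\rm poly}(s,\log d)$ observations in polynomial time is the long-standing problem of attribute-efficient learning, posed already for noiseless labels \cite{Blum,KS,Fel}. With label noise, correlational query algorithms need $(d/s)^{\Omega(s)}$ queries even for constant excess error \cite{GKK}.

In the hard instances, the support is correlated with the design. A Bayesian who uses an exchangeable sparsity prior does not expect such a correlation. For linear regression, Chandrasekaran, Meka and Stavropoulos \cite{CMS} recently proved that uniformly random supports are easy for essentially every design. Their method controls the $\ell_1$ norm of the target after a linear change of basis. Such control does not suffice for classification, because scores that are close in mean square can have opposite signs at most points.

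We answer the question positively for randomly placed coefficients and every fixed accuracy. Fix any law of the features, any $s\le\sqrt d$ coefficients and any intercept, and then put the coefficients at uniformly random positions. Our results are the following, where $\tilde O$ hides powers of $\log(1/\eps)$.
\begin{itemize}
\item For arbitrary labels, an exponentially weighted aggregate based on the hinge loss has expected error at most that of the sparse classifier plus $\eps$, on average over the positions. It uses $s^{\tilde O(1/\eps^2)}\log d$ observations and time $d^{\tilde O(1/\eps^2)}$ (Theorem \ref{thm_sharp}). It knows neither the design nor the coefficients.
\item For noiseless labels, $s^{O(\log^3(1/\eps))}\log d$ observations suffice. If the features are binary, the time is $d^{O(\log^3(1/\eps))}$ (Theorem \ref{thm_noiseless}).
\item The exponent $1/\eps^2$ is needed by statistical query algorithms already for the uniform design (Proposition \ref{prop_sq}). In this sense the worst design is no harder than the uniform one, up to logarithmic factors in the exponent.
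\end{itemize}
To our knowledge, the first statement is new even for noiseless labels and $\eps=0.01$. The procedure is not the pseudo-posterior of \cite{Mai}, its output is not a linear classifier, and it does not attain the rate $s\log(d)/n$.

The proof exchanges the roles of the features and the parameter. For a fixed feature vector, the label is a threshold function of the $s$ random positions, and these are essentially independent. The noise stability of threshold functions on product spaces \cite{Per,BOW} therefore applies to the positions, whatever the design. It shows that the target is close to a short signed mixture of halfspaces, each of which has only $\tilde O(1/\eps^2)$ correct positions. Those positions can be enumerated and the others drawn at random. The halfspaces in this mixture still carry the $s$ unknown coefficients, which may span any range and may cancel exactly. Our main technical result, Theorem \ref{thm_blocks}, reduces them to $\tilde O(\eps^{-2})\log s$ parameters, few enough to enumerate. The use of $L_1$ approximation for agnostic learning comes from \cite{KKMS}. An approximation scheme for random targets under arbitrary inputs was obtained earlier for dense neural networks in \cite{DSV}.

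Section \ref{sc_method} states the problem and defines the procedure. Section \ref{sc_results} contains the risk bounds and the lower bounds. Section \ref{sc_implementation} counts operations, and Section \ref{sc_discussion} concludes. The proofs are in Appendix \ref{sc_proof}.

\section{Problem and method}
\label{sc_method}

\subsection{Problem statement}

We observe independent copies $(x_1,Y_1),\dots,(x_n,Y_n)$ of a pair $(x,Y)\in\R^d\times\{-1,1\}$. The coordinates of $x$ are written $x(1),\dots,x(d)$, and its law $P_x$ is called the design. For a classifier $\eta$ and a real-valued score $g$, put
\[
R(\eta)=\P(Y\ne\eta(x)),\qquad R^h(g)=\E\,(1-Yg(x))_+ .
\]
We write $[d]=\{1,\dots,d\}$ and use the convention $\sign(0)=1$. The letters $C$ and $c$ denote positive absolute constants, respectively large and small enough, whose values may change from line to line.

A sparse linear classifier is described by its \emph{coefficients} $v=(b,w)\in\R\times\R^s$ and its positions $u=(u_1,\dots,u_s)\in[d]^s$:
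\[
f_v(x,u)=b+\sum_{j=1}^s w_j\,x(u_j),\qquad F_v(x,u)=\sign f_v(x,u).
\]
Entries of $w$ may vanish, so $s$ is only an upper bound on the sparsity. We call $u$ a \emph{placement} if its entries are distinct, and we write $\avg_u$ for the average over all placements. The benchmark is
\[
R^*_u=R\big(F_v(\cdot,u)\big).
\]
It is the Bayes risk when $F_v(\cdot,u)$ is the Bayes classifier, as in the sparse logistic model, but we do not require this.

\subsection{The proposed method}

Let $\cH=-\cH$ be a finite dictionary of functions $\R^d\to[-1,1]$, let $\pi$ be the uniform prior on $\cH$, and let $B>0$. The dictionary will be built from the features of the last $N$ observations. With the first $m=n-N$ observations, define recursively for $i=1,\dots,m$
\begin{equation}
\label{eq_weights}
\hat\rho_i(h)\propto\exp\Big[\lambda\sum_{l<i}Y_lh(x_l)\one\{Y_lg_l(x_l)<1\}\Big]\pi(h),
\qquad
g_i=B\int h\,\hat\rho_i(dh),
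\end{equation}
where $\lambda=\sqrt{2\log|\cH|/m}$. These are exponential weights for the linearized empirical hinge loss, also known as exponentiated gradient or mirror descent \cite{KW,JNTV}. The output is
\begin{equation}
\label{eq_output}
\hat\eta(x)=\sign\Big(\frac1m\sum_{i=1}^m g_i(x)-t\Big),\qquad t\text{ drawn uniformly from }[-1,1].
\end{equation}
This part of the method is classical. What is new is the prior.

\subsection{A prior on polynomially many sparse classifiers}
\label{sc_prior}

\paragraph{Blocks.}
Fix $\gamma\in(0,1/3]$, and let $n_0=0$ and $n_i=n_{i-1}+\max(1,\lfloor\gamma n_{i-1}\rfloor)$. A finite list is cut into \emph{blocks} by grouping the ranks in $(n_{i-1},n_i]$. This is the partition used by Birg\'e \cite{Bir} for monotone densities.

We say that $w\in\R^s$ is \emph{ordered} if it lists its $p$ positive entries in decreasing order, then its $q$ negative entries by decreasing absolute value, and then its zeros. The positive list and the negative list are cut into blocks separately. The blocks depend only on $(p,q,\gamma)$. Since $n_i\ge(1+\gamma/2)^{i-1}$, there are at most $C\gamma^{-1}\log s$ of them when $s\ge2$. Let $E_{p,q}$ be the linear space of pairs $(b,w)$ such that $w$ is constant on each block and vanishes after index $p+q$. Its dimension is at most $D=\lceil C\gamma^{-1}\log s\rceil$.

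\paragraph{Candidate coefficients.}
Given $\alpha\in(0,1/3]$, take $\gamma=c\alpha^2/\log^2(1/\alpha)$ and $N=\lceil CD\alpha^{-1}\log(1/\alpha)\rceil$. Pair each reserved feature vector $x'_i$ with an independent uniform element $u'_i$ of $[d]^s$. Consider the $2N$ linear equations in $v$
\begin{equation}
\label{eq_equations}
f_v(x'_i,u'_i)=0,\qquad f_v(x'_i,u'_i)=-1,\qquad i=1,\dots,N .
\end{equation}
For every $(p,q)$ with $p+q\le s$, and every set of at most $D$ of these equations that is solvable in $E_{p,q}$, record one solution. The resulting list $\cV_\alpha$ satisfies
\begin{equation}
\label{eq_sizeV}
|\cV_\alpha|\le(s+1)^2(2eN/D)^D\le s^{C\alpha^{-2}\log^3(1/\alpha)} .
\end{equation}

\paragraph{The dictionary.}
For a target accuracy $\eps$, put
\begin{equation}
\label{eq_tuning}
k=\lceil C\eps^{-2}\log(1/\eps)\rceil,\qquad B=(2s+1)^k,\qquad M=\lceil100B^2/\eps^2\rceil,\qquad\alpha=\eps/20 .
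\end{equation}
Draw $u^{1},\dots,u^{M}$ independently and uniformly from $[d]^s$, and let
\begin{equation}
\label{eq_dictionary}
\cH=\big\{\pm F_v(\cdot,u):\ v\in\cV_\alpha,\ u\text{ differs from some }u^{l}\text{ in at most }k\text{ entries}\big\}.
\end{equation}
Then $|\cH|\le2|\cV_\alpha|M(sd)^k$, which is polynomial in $d$ for fixed $\eps$.

\section{Theoretical results}
\label{sc_results}

The upper bounds rest on two assumptions.

\begin{assume}
\label{as_dim}
The sparsity bound satisfies $2\le s\le\sqrt d$.
\end{assume}

\begin{assume}[Random placement]
\label{as_random}
The design $P_x$ and the coefficients $v$ do not depend on the placement $u$, over which we average. The conditional law of $Y$ given $x$ may depend on $(P_x,v,u)$ in any way.
\end{assume}

\begin{remark}
\label{rm_assume}
Assumption \ref{as_dim} follows from the sample size conditions below whenever $s\ge2$ and $n<d$. Neither half of Assumption \ref{as_random} can be expected to be removable from Theorem \ref{thm_sharp}. If the design may depend on $u$, the lower bound of \cite[Theorem 5.5]{GKK} for correlational queries applies. Suppose instead that $v$ may depend on $u$. Take $d=s^2$, and let the features be $r\approx cs/\log s$ variables, each repeated about $d/r$ times. Most placements contain a copy of every variable. We would then have a polynomial-time agnostic learner for halfspaces in $\R^r$ under all distributions, which is ruled out under standard hardness assumptions \cite{Dan,Tie}.
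\end{remark}

\subsection{Bounds on prediction risk}

Expectations of $R(\hat\eta)$ are taken over the sample and the internal randomness of the procedure. Time is the number of elementary operations on real numbers.

\begin{theorem}
\label{thm_sharp}
Let Assumptions \ref{as_dim} and \ref{as_random} hold, let $\eps\in(0,1/3]$, and suppose that
\[
n\ge s^{C\eps^{-2}\log(1/\eps)}\log d .
\]
Let $\hat\eta$ be defined by \eqref{eq_weights} and \eqref{eq_output}, with the choices \eqref{eq_tuning} and \eqref{eq_dictionary}. For every design $P_x$ on $\R^d$ and every $v\in\R\times\R^s$, there is a function $\Delta\ge0$ with $\avg_u\Delta(u)\le\eps$ such that, for every placement $u$ and every conditional law of $Y$ given $x$,
\[
\E\,R(\hat\eta)\le R^*_u+\Delta(u).
\]
The classifier is computed, and evaluated at a new point, in time $n\,d^{C\eps^{-2}\log(1/\eps)}\,s^{C\eps^{-2}\log^3(1/\eps)}$.
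\end{theorem}

\begin{remark}
The leading constant is one, and the bounds do not involve the size of the features or of the coefficients. Running the procedure with $\eps\delta$ in place of $\eps$ gives $\E R(\hat\eta)\le R^*_u+\eps$ for all but a fraction $\delta$ of the placements, by Markov's inequality. The exceptional placements do not depend on the labels.
\end{remark}

Given its ordered values, a sparse vector with an exchangeable law is uniformly placed. Conditioning on these values gives the following Bayesian form of the theorem.

\begin{corollary}
\label{cor_prior}
Let $s,d,n,\eps$ be as in Theorem \ref{thm_sharp}, and fix any design. Draw $(b,\beta)$ from any prior on $\R\times\R^d$ that is invariant under permutations of the coordinates of $\beta$ and has $\|\beta\|_0\le s$ almost surely. Then, for every conditional law of $Y$ given $(x,b,\beta)$,
\[
\E\big[R(\hat\eta)-R\big(\sign(b+\beta^\top\cdot)\big)\big]\le\eps .
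\]
\end{corollary}

The same procedure serves all such priors. This adaptivity comes from the next result.

\begin{theorem}
\label{thm_blocks}
Let $\gamma\in(0,1/3]$ and let $w\in\R^s$ be ordered. Let $\bar w$ be obtained by replacing each nonzero entry of $w$ by the average over its block. For every $b\in\R$ and all i.i.d.\ real random variables $\xi_1,\dots,\xi_s$,
\[
\P\Big(\sign\Big(b+\sum_jw_j\xi_j\Big)\ne\sign\Big(b+\sum_j\bar w_j\xi_j\Big)\Big)\le C\sqrt\gamma\,\log(1/\gamma).
\]
\end{theorem}

\begin{remark}
The vector $\bar w$ does not depend on the law of the $\xi_j$. This is essential, because we apply the theorem with a different law for each $x$, namely the empirical distribution of the entries of $x$. The two scores need not be close: averaging can multiply a coefficient by an arbitrarily large factor. Only their signs are close.
\end{remark}

\subsection{Improved bounds in the noiseless case}

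Without noise, a score only needs to have the right sign with a margin. This allows exponentially fewer correct positions in each element of the dictionary.

\begin{theorem}
\label{thm_noiseless}
Let Assumptions \ref{as_dim} and \ref{as_random} hold, and suppose that $Y=F_v(x,u)$ almost surely. Let $\eps\in(0,1/3]$, $L=\log^3(1/\eps)$ and $n\ge s^{CL}\log d$. There are a dictionary and a radius $B$, constructed without knowledge of $P_x$ or $v$, for which the classifier \eqref{eq_output} satisfies
\[
\avg_u\E\,R(\hat\eta)\le\eps
\]
with the following running times:
\begin{itemize}
\item[(a)] $n\,d^{CL}$ for designs on $\{0,1\}^d$;
\item[(b)] $n\,d^{CL}s^{\exp(CL)}$ for designs on $\R^d$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) is the setting of \cite{Blum,Fel}. It includes decision lists and halfspaces with weights of any size. Replacing $\eps$ by $\eps\delta$, we see that under any design all but a fraction $\delta$ of the placements are learned to expected error $\eps$ in time $d^{O(\log^3(1/(\eps\delta)))}$, from $s^{O(\log^3(1/(\eps\delta)))}\log d$ observations.
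\end{remark}

\subsection{Lower bounds}
\label{sc_lower}

A statistical query algorithm with tolerance $\tau$ sees the data only through approximations, within $\tau$, of expectations $\E\varphi(x,Y)$ for functions $|\varphi|\le1$ of its choice. The next proposition checks that the known relation between majorities and parities \cite{KKMS} and the known bound for parities \cite{BFJ} apply in our model.

\begin{proposition}
\label{prop_sq}
Let $\eps\le1/128$ and $\eps^{-2}\le s\le\sqrt d$, and let $P_x$ be uniform on $\{-1,1\}^d$. Suppose that an algorithm makes $Q$ statistical queries of tolerance $\tau$ and achieves $\avg_u[\E R(\hat\eta)-R^*_u]\le\eps$ for all coefficients and labels allowed by Assumption \ref{as_random}. Then
\[
Q/\tau^2\ge\eps\,d^{1/(512\eps^2)} .
\]
\end{proposition}

There is similar evidence for the exponent of $s$. For Gaussian features and a known support, statistical query algorithms need tolerance $s^{-\Omega(1/\eps^2)}$ or $\exp(s^{\Omega(1)})$ queries \cite{DKPZ}.

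One may also ask whether our dictionaries are needed, or whether it would be enough to transform each feature separately and apply a linear hinge-loss method such as that of \cite{Mai}. No bounded transformation of this kind makes the hinge risk small, even without noise.

\begin{proposition}
\label{prop_additive}
Let the coordinates of $x$ be i.i.d., with $\P(x(1)=3^\ell)\propto(\ell+1)^{-2}$ for $\ell=0,1,\dots$, and let $Y=\sign(x(u_1)+x(u_2)-x(u_3))$ for a placement $u$. Every score $g(x)=\sum_{l=1}^d\phi_l(x(l))$ with integrable terms satisfies $R^h(g)\ge c$.
\end{proposition}

\section{Implementation}
\label{sc_implementation}

The procedure of Theorem \ref{thm_sharp} needs neither a Markov chain nor an optimization solver. The list $\cV_\alpha$ is obtained by Gaussian elimination on systems with at most $D$ unknowns, and \eqref{eq_sizeV} also bounds the number of these systems. Each step of \eqref{eq_weights} evaluates every element of $\cH$ at one point, at a cost of $O(s|\cH|)$ operations. The output is stored as the average of the weights $\hat\rho_i$, so a prediction has the same cost. Together with $|\cH|\le2|\cV_\alpha|M(sd)^k$, this gives the running time in Theorem \ref{thm_sharp}.

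The exponents are too large for practical use, and we report no numerical experiments.

\section{Discussion and Conclusion}
\label{sc_discussion}

For randomly placed coefficients and fixed accuracy, exponential weighting with the hinge loss satisfies a sharp oracle inequality in polynomial time under every design, with a sample size logarithmic in $d$. The independence needed in the analysis is supplied by the positions of the coefficients, so none is required of the features.

With arbitrary noise, Proposition \ref{prop_sq} and Remark \ref{rm_assume} indicate that the form of the result cannot be much improved. The noiseless case is less settled. We do not know whether the time and the sample size can be polynomial in $1/\eps$, or whether the coefficients may then be chosen after the placement. Both are possible in regression \cite{CMS}. We also do not know whether the exceptional fraction $\delta$ can be removed from the exponents. Our results make no claim about worst-case placements or about the Langevin sampler of \cite{Mai}.

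\appendix
\section{Proofs}
\label{sc_proof}

Permuting the entries of $w$ only relabels the placements, so we assume that $w$ is ordered. Let $U$ be uniform on $[d]^s$ and independent of everything else. By Assumption \ref{as_dim}, its entries are distinct with probability at least $1-s^2/(2d)\ge1/2$. Hence
\begin{equation}
\label{eq_iid}
\avg_u\Phi(u)\le2\,\E\Phi(U)\qquad\text{for every }\Phi\ge0 .
\end{equation}

We use the Hoeffding decomposition on a finite product probability space; see \cite[Chapter 8]{OD}. For a function $h$ of independent variables $U=(U_1,\dots,U_s)$, put
\[
h^I=\E[h\mid U_j,\ j\in I],\qquad h^{=J}=\sum_{I\subset J}(-1)^{|J\setminus I|}h^I .
\]
The components $h^{=J}$ are orthogonal and sum to $h$. Write $h^{\le k}=\sum_{|J|\le k}h^{=J}$, and say that $h$ has degree at most $k$ if $h=h^{\le k}$. If $U'$ is obtained from $U$ by resampling each entry independently with probability $\vartheta$, then
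\begin{equation}
\label{eq_noise}
\E[h(U')\mid U]=\sum_J(1-\vartheta)^{|J|}h^{=J}(U).
\end{equation}

A \emph{threshold function} is a function of the form $F(U)=\sign(b+\sum_j\phi_j(U_j))$. For fixed $x$, the map $u\mapsto F_v(x,u)$ is one. The following coupling, from \cite{BOW}, transfers facts about halfspaces on the cube to threshold functions. Let $U^{+1}$ and $U^{-1}$ be independent copies of $U$, and put $U^z=(U_j^{z_j})_{j\le s}$ for $z\in\{-1,1\}^s$. Given the two copies, $z\mapsto F(U^z)$ is a halfspace on the cube. If $z$ is uniform and $z'$ is obtained by flipping each of its entries with probability $\vartheta$, then $(U^z,U^{z'})$ has the law of $(U,U')$.

\begin{lemma}
\label{lem_aggregation}
If $\cH$ is independent of the first $m$ observations, then, conditionally on $\cH$,
\[
\E\,R(\hat\eta)\le\frac12\inf_{g\in B\conv(\cH)}R^h(g)+\frac B2\sqrt{\frac{2\log|\cH|}{m}} .
\]
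\end{lemma}

\begin{proof}
Put $z_i(h)=Y_ih(x_i)\one\{Y_ig_i(x_i)<1\}\in[-1,1]$. Hoeffding's lemma gives $\log\int e^{\lambda z_i}d\hat\rho_i\le\lambda\int z_i\,d\hat\rho_i+\lambda^2/2$. The left-hand sides sum to $\log\int\exp(\lambda\sum_iz_i)\,d\pi$, which is at least $\lambda\max_h\sum_iz_i(h)-\log|\cH|$. For $g=B\int h\,\rho(dh)$, convexity of the hinge loss therefore yields
\[
\sum_{i=1}^m\big[(1-Y_ig_i(x_i))_+-(1-Y_ig(x_i))_+\big]
\le B\sum_{i=1}^m\int z_i\,d(\rho-\hat\rho_i)
\le B\Big(\frac{\log|\cH|}{\lambda}+\frac{m\lambda}2\Big).
\]
Each $g_i$ is independent of $(x_i,Y_i)$. By Jensen's inequality, $\bar g=m^{-1}\sum_ig_i$ satisfies $\E R^h(\bar g)\le R^h(g)+B\sqrt{2\log|\cH|/m}$. Finally, the probability over $t$ that $\sign(\bar g(x)-t)\ne Y$ is at most $(1-Y\bar g(x))_+/2$.
\end{proof}

\subsection{Proof for arbitrary labels}

The next lemma is derived from Theorem \ref{thm_blocks} in Appendix \ref{sc_aux}.

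\begin{lemma}
\label{lem_list}
For every design and every $v=(b,w)$ with $w$ ordered, there is $\hat v\in\cV_\alpha$, a function of $v$ and of $(x_i',u_i')_{i\le N}$ only, such that $\P(F_v(x,U)\ne F_{\hat v}(x,U))\le\alpha$. The probability is over $x$, $U$ and $\hat v$.
\end{lemma}

The following lemma combines results of \cite{Per,BOW} with the truncation used in \cite{FKV}. We need the additional observation that the numbers $c_I$ do not depend on $F$.

\begin{lemma}
\label{lem_smooth}
Let $k$ and $B$ be as in \eqref{eq_tuning}. There are numbers $(c_I)_{I\subset[s],\,|I|\le k}$, depending only on $s$ and $\eps$, such that $\sum_I|c_I|\le B$ and every threshold function $F$ satisfies
\[
\E\Big|F-\sum_Ic_IF^I\Big|\le\eps/5 .
\]
\end{lemma}

\begin{proof}
Peres's theorem \cite{Per} states that flipping each entry of a uniform point of the cube with probability $\vartheta\le1/2$ changes the value of any halfspace with probability at most $C\sqrt\vartheta$. By the coupling, $\E|F(U)-F(U')|\le2C\sqrt\vartheta$. Put $p=\sum_{|J|\le k}(1-\vartheta)^{|J|}F^{=J}$. By \eqref{eq_noise} and orthogonality,
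\[
\E|F-p|\le\E\big|F(U)-\E[F(U')\mid U]\big|+\Big\|\sum_{|J|>k}(1-\vartheta)^{|J|}F^{=J}\Big\|_2\le2C\sqrt\vartheta+(1-\vartheta)^k .
\]
This is at most $\eps/5$ for $\vartheta=c\eps^2$. Expanding each $F^{=J}$ gives $p=\sum_Ic_IF^I$, with $\sum_I|c_I|\le\sum_{i\le k}\binom si2^i\le(2s+1)^k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_sharp}]
\textit{Step 1: approximation.}
For $u\in[d]^s$, let $u^{l,I}$ agree with $u$ on $I$ and with $u^l$ outside $I$. With $\hat v$ from Lemma \ref{lem_list}, define
\[
g_u(x)=\sum_{|I|\le k}c_I\,\frac1M\sum_{l=1}^MF_{\hat v}(x,u^{l,I}).
\]
The $c_I$ do not depend on $x$, and $\cH=-\cH$. Hence $g_u\in B\conv(\cH)$.

Fix $x$ and $\hat v$, and let $F=F_{\hat v}(x,\cdot)$. For fixed $u$, the inner average is a mean of $M$ independent signs with expectation $F^I(u)$. Its mean absolute error is at most $M^{-1/2}$. Lemmas \ref{lem_list} and \ref{lem_smooth} now give
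\[
\E|F_v(x,U)-g_U(x)|\le2\alpha+\frac\eps5+\frac B{\sqrt M}\le\frac\eps2 .
\]
Put $e(u)=\E|F_v(x,u)-g_u(x)|$, where the expectation is over $x$ and the dictionary. This function does not depend on the labels, and $\avg_ue(u)\le\eps$ by \eqref{eq_iid}.

\textit{Step 2: estimation.}
Pointwise, $(1-Yg_u(x))_+\le2\cdot\one\{Y\ne F_v(x,u)\}+|F_v(x,u)-g_u(x)|$. Lemma \ref{lem_aggregation} gives
\[
\E R(\hat\eta)\le R^*_u+\frac{e(u)}2+\frac B2\sqrt{\frac{2\log|\cH|}m}.
\]
We have $B\le s^{3k}$ and, by \eqref{eq_sizeV}, $\log|\cH|\le C\eps^{-2}\log^3(1/\eps)\log d$. Under the condition on $n$, we have $m\ge n/2$ and the last term is at most $\eps/2$. Take $\Delta(u)=(e(u)+\eps)/2$. The running time was computed in Section \ref{sc_implementation}.
\end{proof}

\subsection{Proof for noiseless labels}

We use the robust form of Chow's theorem due to De, Diakonikolas, Feldman and Servedio \cite{DDFS}. If $G$ is a halfspace on the uniform cube $\{-1,1\}^s$, if $G'$ takes values in $[-1,1]$, and if $\E|G-G'|\ge a$ with $0<a\le1/3$, then
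\begin{equation}
\label{eq_chow}
\|(G-G')^{\le1}\|_2^2\ge\exp(-C\log^3(1/a)).
\end{equation}
On general product spaces degree one is not enough, as Proposition \ref{prop_additive} illustrates. A polylogarithmic degree is enough.

\begin{lemma}
\label{lem_hinge}
Let $k=\lceil C\log^3(1/\eps)\rceil$. For every threshold function $F$ on a finite product space, there is a function $p$ of degree at most $k$ with $\|p\|_2\le2^k$ and $\E(1-Fp)_+\le\eps/8$.
\end{lemma}

\begin{proof}
Let $\omega$ range over the $[0,1]$-valued functions on the space. Since $\E(1-Fp)_+=\max_\omega\E\,\omega(1-Fp)$, the minimax theorem shows that the smallest hinge loss among the admissible $p$ equals
\begin{equation}
\label{eq_dual}
\max_\omega\big[\E\omega-2^k\|(\omega F)^{\le k}\|_2\big].
\end{equation}
It suffices to show that the bracket is nonpositive when $\E\omega\ge\eps/8$.

Put $h=\omega F$ and use the coupling. With probability at least $\eps/16$ over the two copies, the mean of $z\mapsto\omega(U^z)$ is at least $\eps/16$. On this event, apply \eqref{eq_chow} to $G(z)=F(U^z)$ and $G'(z)=(1-\omega(U^z))G(z)$, whose difference is $\tilde h(z)=h(U^z)$. Computing $\E[h(U)h(U')]$ with $\vartheta=1/4$ in two ways, we obtain
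\[
\sum_J(3/4)^{|J|}\|h^{=J}\|_2^2=\E\sum_J2^{-|J|}\|\tilde h^{=J}\|_2^2
\ge\frac\eps{32}\exp\big(-C\log^3(16/\eps)\big)\ge2(3/4)^k,
\]
where the last inequality holds by the choice of $k$. The terms with $|J|>k$ on the left sum to at most $(3/4)^k$. Thus $\|h^{\le k}\|_2\ge(3/4)^{k/2}\ge2^{-k}$, and the bracket in \eqref{eq_dual} is nonpositive.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_noiseless}]
Let $k$ be as in Lemma \ref{lem_hinge}; we may assume $1/\eps\le2^k$. Put $B_0=8\cdot4^k/\eps$ and $B_1=(s+1)^kB_0$. For $p$ of degree at most $k$ with $\|p\|_2\le2^k$, let $p_J$ be $p^{=J}$ clipped to $[-B_0,B_0]$, and let $p^\circ=\sum_{|J|\le k}p_J$. Then
\begin{equation}
\label{eq_clip}
|p^\circ|\le B_1,\qquad\E|p-p^\circ|\le\sum_J\|p^{=J}\|_2^2/B_0\le\eps/8 .
\end{equation}
In each case we construct $\cH$ and $B$ with $B\le s^{Ck}$, $N\le s^{Ck}$ and $\log|\cH|\le2^{Ck}\log d$, together with functions $g_u\in B\conv(\cH)$ such that
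\begin{equation}
\label{eq_goal}
\E\big(1-F_v(x,U)g_U(x)\big)_+\le\eps/2 .
\end{equation}
The risk bound then follows from \eqref{eq_iid} and Lemma \ref{lem_aggregation}.

\textit{(a) Binary features.}
Let $\mu(x)$ be the fraction of ones in $x$. Given $x$, the variables $x(U_j)$ are i.i.d.\ Bernoulli with mean $\mu(x)$. Cut $[0,1]$ into $K=\lceil4s(1+B_1)/\eps\rceil$ intervals of equal length. Let $\cH$ consist of the functions $\pm\one\{\mu(x)\in T\}\chi(x)$, where $T$ is one of these intervals and $\chi$ is a product of at most $k$ factors $x(l)$ or $1-x(l)$. Then $|\cH|\le2K(2d+1)^k\le d^{Ck}$, which gives the running time. Here $N=0$.

For each $T$, apply Lemma \ref{lem_hinge} to $\xi\mapsto\sign(b+w^\top\xi)$ on $\{0,1\}^s$, under the Bernoulli product law whose mean is the midpoint of $T$. By \eqref{eq_clip}, the clipped function $p_T^\circ$ has hinge loss at most $\eps/4$. Moving the mean within $T$ changes the product law by at most $s/K$ in total variation, and hence changes the loss by at most $(1+B_1)s/K\le\eps/4$. Therefore
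\[
g_u(x)=\sum_T\one\{\mu(x)\in T\}\,p_T^\circ\big(x(u_1),\dots,x(u_s)\big)
\]
satisfies \eqref{eq_goal}. Each clipped component depends on at most $k$ bits. Expanding it in indicators of their values shows that $g_u\in B\conv(\cH)$ with $B=2^kKB_1$.

\textit{(b) Real features.}
Take $\alpha=(2^{-k}\eps/16)^2$ and form $\cV_\alpha$. Then $N\le2^{Ck}\log s$ and $|\cV_\alpha|\le s^{\exp(Ck)}$.

The functions of degree at most $k$ on $[d]^s$ form a subspace of $L_2$ of dimension at most $(sd)^k$. By symmetry, the squared norm of each evaluation functional on this subspace equals its dimension. So $p\mapsto(1-F_{v'}(x,u)p(u))_+$ is convex and $(sd)^{k/2}$-Lipschitz.

Draw $M=\lceil64\cdot4^k(sd)^k/\eps^2\rceil$ independent uniform elements of $[d]^s$, once and for all. For $v'\in\cV_\alpha$ and $x\in\R^d$, use them to run projected stochastic subgradient descent for this loss on the ball $\|p\|_2\le2^k$. Let $p_{v',x}$ be the averaged iterate. The expected suboptimality of this method is at most the radius times the Lipschitz constant divided by $\sqrt M$ \cite[Chapter 14]{SSBD}, which is at most $\eps/8$. With Lemma \ref{lem_hinge}, this gives for every $v'$ and $x$
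\[
\E\big(1-F_{v'}(x,U)p_{v',x}(U)\big)_+\le\eps/4 .
\]
Let $\cH$ consist of the functions $x\mapsto\pm(p_{v',x})_J(u)/B_0$, for $v'\in\cV_\alpha$, $|J|\le k$ and all values of $(u_j)_{j\in J}$. There are at most $d^{Ck}|\cV_\alpha|$ of them, and each is evaluated in time $d^{Ck}$. This gives the running time.

Take $B=B_1$ and $g_u(x)=p^\circ_{\hat v,x}(u)$, with $\hat v$ from Lemma \ref{lem_list}. By the Cauchy--Schwarz inequality, replacing $F_{\hat v}$ by $F_v$ in the last display costs at most $2\sqrt\alpha\,2^k=\eps/8$. By \eqref{eq_clip}, clipping costs at most $\eps/8$. This proves \eqref{eq_goal}.
\end{proof}

\subsection{Proof of the block approximation and of Lemma \ref{lem_list}}
\label{sc_aux}

We use Esseen's inequality for the concentration function \cite[Chapter 2]{Pet}. If $Z_1,\dots,Z_s$ are independent and $Z'_1,\dots,Z'_s$ are independent copies of them, then for every $y>0$
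\begin{equation}
\label{eq_esseen}
\sup_\theta\P\Big(\Big|\sum_jZ_j-\theta\Big|\le y\Big)\le C\Big(\sum_j\E\min\big\{1,(Z_j-Z'_j)^2/y^2\big\}\Big)^{-1/2}.
\end{equation}
In the proof below, small terms are handled by a variance bound, which uses that averaging preserves the sum over each block. Large terms are switched one at a time in random order, and we bound the expected number of times the score crosses zero.

\begin{proof}[\bf Proof of Theorem \ref{thm_blocks}]
Write $f=b+\sum_jw_j\xi_j$ and $\bar f=b+\sum_j\bar w_j\xi_j$, and let $\xi$ have the law of the $\xi_j$. We discard the zero entries of $w$. We may assume that some block has at least two elements, since otherwise $\bar w=w$.

\textit{Step 1: reductions.}
Add to each $\xi_j$ an independent uniform variable on $[-\sigma,\sigma]$, and add $\sigma\|w\|_1=\sigma\|\bar w\|_1$ to $b$. Both scores increase by an amount between $0$ and $2\sigma\|w\|_1$, so their signs converge pointwise to the original ones as $\sigma\to0$. We may therefore assume that $\xi$ has no atoms. Since $\sum_jw_j=\sum_j\bar w_j$, a shift of $\xi$ can be absorbed in $b$. We may thus also assume that $\P(\xi>0)=\P(\xi<0)=1/2$.

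\textit{Step 2: a property of the blocks.}
Let $a_j$ and $A_j$ be the smallest and the largest absolute value in the block of $j$. Both $|w_j|$ and $|\bar w_j|$ lie in $[a_j,A_j]$. We claim that every nondecreasing $\phi\ge0$ satisfies
\begin{equation}
\label{eq_blocks}
\sum_j\big[\phi(A_j)-\phi(a_j)\big]\le\gamma\sum_j\phi(a_j).
\end{equation}
Fix $y\ge0$. In each of the two lists, at most one block has $\phi(a_j)\le y<\phi(A_j)$. Such a block is not a singleton, so its size is at most $\gamma$ times the number of earlier entries in its list. Each earlier entry $i$ has $a_i\ge A_j$, and so $\phi(a_i)>y$. Hence
\[
\#\{j:\phi(a_j)\le y<\phi(A_j)\}\le\gamma\,\#\{i:\phi(a_i)>y\},
\]
and integration over $y$ gives \eqref{eq_blocks}.

\textit{Step 3: the scale.}
For $y>0$ put $V(y)=\sum_j\E\min\{1,a_j^2\xi^2/y^2\}$. This function is continuous and nonincreasing, and it tends to $0$ at infinity. Its limit at $0$ is the number of nonzero entries of $w$. That number exceeds $2/\gamma$, because a block that is not a singleton is preceded by at least $2/\gamma$ entries. Choose $r>0$ with $V(r)=1/\gamma$, and let
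\[
H_j=\{A_j|\xi_j|>r\}.
\]
If the block of $j$ is not a singleton, each of the earlier entries in its list contributes at least $\P(H_j)$ to $V(r)$. Therefore
\begin{equation}
\label{eq_half}
\P(H_j)\le1/2\qquad\text{whenever the block of $j$ is not a singleton.}
\end{equation}

Call a sum $S=b+\sum_jZ_j$ \emph{admissible} if the $Z_j$ are independent, $Z_j$ has the sign of $w_j\xi_j$, and $|Z_j|\ge a_j|\xi_j|$. An independent copy $Z'_j$ has the sign opposite to that of $Z_j$ with conditional probability $1/2$, and then $|Z_j-Z_j'|\ge|Z_j|$. So \eqref{eq_esseen} gives, for every admissible $S$ and every $y>0$,
\begin{equation}
\label{eq_anti}
\sup_\theta\P(|S-\theta|\le y)\le C\,V(y)^{-1/2}.
\end{equation}
Put
\[
Z_j^0=w_j\xi_j\one_{H_j}+\bar w_j\xi_j\one_{H_j^c},\qquad Z_j^1=\bar w_j\xi_j,\qquad g=b+\sum_jZ_j^0 .
\]
The sums $f$, $g$ and $\bar f$ are admissible.

\textit{Step 4: small terms.}
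We have $f-g=\sum_jX_j$, with independent terms $X_j=(w_j-\bar w_j)\xi_j\one_{H_j^c}$ bounded by $r$ in absolute value. The quantity $\E\,\xi_j\one_{H_j^c}$ is constant on each block, so $\E(f-g)=0$. On $H_j^c$,
\[
X_j^2\le(A_j^2-a_j^2)\xi_j^2=r^2\big[\min\{1,A_j^2\xi_j^2/r^2\}-\min\{1,a_j^2\xi_j^2/r^2\}\big],
\]
and the bracket is nonnegative on $H_j$. Applying \eqref{eq_blocks} with $\phi(a)=\E\min\{1,a^2\xi^2/r^2\}$, we get $\sum_j\E X_j^2\le r^2\gamma V(r)=r^2$. By Bernstein's inequality, $\P(|f-g|>\kappa r)\le\gamma$ for $\kappa=C\log(1/\gamma)$. If $f$ and $g$ have different signs, then $|f|\le|f-g|$. Covering $[-\kappa r,\kappa r]$ by intervals of length $2r$ and using \eqref{eq_anti}, we obtain
\begin{equation}
\label{eq_small}
\P(\sign f\ne\sign g)\le\gamma+\P(|f|\le\kappa r)\le C\sqrt\gamma\log(1/\gamma).
\end{equation}

\textit{Step 5: large terms.}
Let $q_j(z)$ be the probability that $z$ lies strictly between $Z_j^0$ and $Z_j^1$. It vanishes for singleton blocks. The event requires $H_j$ and $a_j|\xi_j|<|z|<A_j|\xi_j|$. With $y=\max(|z|,r)$, it follows that
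\[
q_j(z)\le\P(A_j|\xi|>y)-\P(a_j|\xi|>y).
\]
Applying \eqref{eq_blocks} with $\phi(a)=\P(a|\xi|>y)$ gives
\begin{equation}
\label{eq_q}
\sum_jq_j(z)\le\gamma\,V\big(\max(|z|,r)\big).
\end{equation}

Let $\tau_1,\tau_2,\dots$ be independent uniform times in $[0,1]$. Let $Z_j(t)$ equal $Z_j^0$ for $t<\tau_j$ and $Z_j^1$ for $t\ge\tau_j$. Put $S(t)=b+\sum_jZ_j(t)$ and $S_j(t)=S(t)-Z_j(t)$. For fixed $t$, the sum $S(t)$ is admissible and $S_j(t)$ is independent of $(\xi_j,\tau_j)$. Almost surely, $S(0)=g$ and $S(1)=\bar f$.

Let $\psi(z)$ be $z/r$ clipped to $[-1,1]$. Then $r|\psi(z)-\psi(z')|$ is the length of the part of $[-r,r]$ that lies between $z$ and $z'$. Summing the jumps of $\psi(S(t))$, and conditioning on $\tau_j$ in the $j$th jump, we find
\begin{equation}
\label{eq_jumps}
\E|\psi(g)-\psi(\bar f)|\le\sum_j\int_0^1\frac1r\,\E\int_{-r}^rq_j\big(\theta-S_j(t)\big)\,d\theta\,dt .
\end{equation}
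To apply \eqref{eq_q}, we need the same argument in every $q_j$. On $H_j^c$ we have $|Z_j(t)|\le r$, and hence
\[
\one_{H_j^c}\int_{-r}^rq_j\big(\theta-S_j(t)\big)\,d\theta\le\int_{-2r}^{2r}q_j\big(\theta-S(t)\big)\,d\theta .
\]
The event $H_j^c$ is independent of $S_j(t)$. By \eqref{eq_half}, it has probability at least $1/2$ unless $q_j\equiv0$. Substituting in \eqref{eq_jumps} and using \eqref{eq_q},
\[
\E|\psi(g)-\psi(\bar f)|\le8\gamma\,\sup_{t,\theta}\E\,W_{t,\theta},\qquad\text{where }W_{t,\theta}=V\big(\max(|S(t)-\theta|,r)\big)\le1/\gamma .
\]
For $0<\nu<1/\gamma$, choose $y$ with $V(y)=\nu$. The event $W_{t,\theta}>\nu$ implies $|S(t)-\theta|<y$, so it has probability at most $C\nu^{-1/2}$ by \eqref{eq_anti}. Integrating over $\nu$ gives $\E W_{t,\theta}\le C\gamma^{-1/2}$. Thus $\E|\psi(g)-\psi(\bar f)|\le C\sqrt\gamma$.

If $g$ and $\bar f$ have different signs and $|g|>r$, then $|\psi(g)-\psi(\bar f)|\ge1$. Therefore
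\[
\P(\sign g\ne\sign\bar f)\le\P(|g|\le r)+\E|\psi(g)-\psi(\bar f)|\le C\sqrt\gamma .
\]
Together with \eqref{eq_small}, this proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem_list}]
Let $\bar v=(b,\bar w)\in E_{p,q}$. Given $x$, the variables $x(U_1),\dots,x(U_s)$ are i.i.d. By Theorem \ref{thm_blocks} and the choice of $\gamma$, we have $\P(F_v(x,U)\ne F_{\bar v}(x,U))\le\alpha/2$.

Consider the polyhedron of all $v'\in E_{p,q}$ such that, for every $i\le N$,
\[
f_{v'}(x'_i,u'_i)\ge0\ \text{ if }F_{\bar v}(x'_i,u'_i)=1,\qquad f_{v'}(x'_i,u'_i)\le-1\ \text{ otherwise.}
\]
It contains a large multiple of $\bar v$, so it is nonempty. A minimal face of a nonempty polyhedron is the full solution set of some of its constraints taken as equalities, and at most $\dim E_{p,q}\le D$ of them are needed. These equalities are among \eqref{eq_equations}, so $\cV_\alpha$ contains a point $\hat v$ of the polyhedron. Thus $F_{\hat v}$ agrees with $F_{\bar v}$ on all $N$ pairs.

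The pairs are independent copies of $(x,U)$, and $\{F_{v'}:v'\in E_{p,q}\}$ has VC dimension at most $D$. By the bound for consistent hypotheses \cite{BEHW} and the choice of $N$, with probability at least $1-\alpha/4$ every member of this class that agrees with $F_{\bar v}$ on the pairs differs from it with probability at most $\alpha/4$. Adding the three errors gives the lemma.
\end{proof}

\subsection{Proofs for Section \ref{sc_lower}}

\begin{proof}[\bf Proof of Proposition \ref{prop_sq}]
Let $r$ be the largest odd integer not exceeding $1/(128\eps^2)$. Then $r\ge1/(256\eps^2)\ge1/(2\eps)$. Let $b=0$, and let $w$ consist of $r$ ones followed by zeros, so that $F_v(\cdot,u)$ is the majority function on $A=\{u_1,\dots,u_r\}$. Its correlation with the parity $\chi_A(x)=\prod_{l\in A}x(l)$ has absolute value
\[
2^{1-r}\binom{r-1}{(r-1)/2}\ge\frac1{\sqrt{2r}}\ge8\eps ;
\]
see \cite[Chapter 5]{OD}. Let $Y=\pm\chi_A(x)$, with the sign of that correlation. Then $R^*_u\le1/2-4\eps$. The set $A$ is uniform among $K=\binom dr\ge d^{r/2}\ge r^2$ possibilities.

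Fix the internal randomness of the algorithm, and write a query as $\varphi_0(x)+Y\varphi_1(x)$. Let the oracle answer $\E\varphi_0(x)$ whenever this answer is allowed. By Parseval's identity, it is allowed for all but at most $\tau^{-2}$ sets $A$. Hence, for all but at most $Q/\tau^2$ sets, the algorithm returns one and the same classifier $\eta_0$. By Parseval's identity again, the average of $|\E\eta_0\chi_A|$ over $A$ is at most $K^{-1/2}\le2\eps$. Consequently,
\[
\eps\ge\avg_u[\E R(\hat\eta)-R^*_u]\ge4\eps-\eps-\frac{Q}{2\tau^2K}.
\]
This gives $Q/\tau^2\ge4\eps K\ge\eps\,d^{1/(512\eps^2)}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_additive}]
By Jensen's inequality, replacing the terms outside $\{u_1,u_2,u_3\}$ by their means does not increase $R^h(g)$. We may therefore suppose that $g$ equals $g_1(i)+g_2(j)+g_3(\ell)$ at the point $(i,j,\ell)$, by which we mean $(x(u_1),x(u_2),x(u_3))=(3^i,3^j,3^\ell)$.

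For each $\ell\ge0$, the points $(\ell+1,0,\ell+1)$ and $(0,\ell+1,\ell+1)$ have label $1$, and $(\ell,\ell,\ell+1)$ has label $-1$. Let $e_\ell$ be the sum of the hinge losses at these points, with the third counted twice. Put $G_\ell=g_1(\ell)+g_2(\ell)-g_1(0)-g_2(0)$. Adding the corresponding inequalities $Yg\ge1-(1-Yg)_+$ gives $G_{\ell+1}-2G_\ell\ge4-e_\ell$. Since $G_0=0$,
\[
2^{-i}G_i\ge\sum_{\ell<i}2^{-\ell-1}(4-e_\ell)\qquad\text{for all }i\ge1 .
\]
Integrability implies $|G_i|=O(i^2)$, so letting $i\to\infty$ yields $\sum_\ell2^{-\ell-1}e_\ell\ge4$. All the points used are distinct, and those with index $\ell$ have probability at least $c(\ell+2)^{-6}$, which exceeds a constant multiple of $2^{-\ell}$. Hence $R^h(g)\ge c$.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AG} F.~Abramovich and V.~Grinshtein. High-dimensional classification by sparse logistic regression. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

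\bibitem{Bir} L.~Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.}, 15, 1987.

\bibitem{BOW} E.~Blais, R.~O'Donnell and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 80, 2010.

\bibitem{Blum} A.~Blum. Learning Boolean functions in an infinite attribute space. In \emph{STOC}, 1990.

\bibitem{BFJ} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.

\bibitem{CMS} G.~Chandrasekaran, R.~Meka and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

\bibitem{DT} A.~Dalalyan and A.~Tsybakov. Mirror averaging with sparsity priors. \emph{Bernoulli}, 18, 2012.

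\bibitem{Dan} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.

\bibitem{DSV} A.~Daniely, N.~Srebro and G.~Vardi. Most neural networks are almost learnable. In \emph{NeurIPS}, 2023.

\bibitem{DDFS} A.~De, I.~Diakonikolas, V.~Feldman and R.~Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. \emph{J. ACM}, 61, 2014.

\bibitem{DKPZ} I.~Diakonikolas, D.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem{Fel} V.~Feldman. Open problem: the statistical query complexity of learning sparse halfspaces. In \emph{COLT}, 2014.

\bibitem{FKV} V.~Feldman, P.~Kothari and J.~Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In \emph{ALT}, 2017.

\bibitem{GKK} A.~Gollakota, S.~Karmalkar and A.~Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv:2010.11925, 2020.

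\bibitem{Has} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 7, 1994.

\bibitem{JT} W.~Jiang and M.~Tanner. Gibbs posterior for variable selection in high-dimensional classification and data mining. \emph{Ann. Statist.}, 36, 2008.

\bibitem{JNTV} A.~Juditsky, A.~Nazin, A.~Tsybakov and N.~Vayatis. Recursive aggregation of estimators by the mirror descent algorithm with averaging. \emph{Probl. Inf. Transm.}, 41, 2005.

\bibitem{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37, 2008.

\bibitem{KW} J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132, 1997.

\bibitem{KS} A.~Klivans and R.~Servedio. Toward attribute efficient learning of decision lists and parities. \emph{J. Mach. Learn. Res.}, 7, 2006.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

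\bibitem{LS} P.~Long and R.~Servedio. Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions. In \emph{NIPS}, 2006.

\bibitem{Mai} T.~T.~Mai. High-dimensional sparse classification using exponential weighting with empirical hinge loss. arXiv preprint, December 2023.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Per} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem{Pet} V.~Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{SZ} J.~Shen and C.~Zhang. Attribute-efficient learning of halfspaces with malicious noise: near-optimal label complexity and noise tolerance. arXiv:2006.03781, 2020.

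\bibitem{Tie} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.

\bibitem{ZSA} C.~Zhang, J.~Shen and P.~Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. arXiv:2002.04840, 2020.

\end{thebibliography}
}

\end{document}
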